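# The multiplicity correction required by the gap and intersection rules in sequential multiple testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two procedures for testing $K$ hypotheses on independent, sequentially observed streams: the gap rule, for a known number $m$ of signals, and the intersection rule, for the case of no prior information. Their error guarantees come from Boole's inequality, which adds $\log(m(K-m))$ and $\log K$ to their thresholds. We determine how much of this correction is needed. For identical hypotheses with log-concave log-likelihood ratios, we find the error probability of the gap rule up to constant factors, uniformly in $K$, $m$ and the threshold. The required correction never exceeds $\log\log K+O(1)$, and it is bounded when there are polynomially many streams of each kind. For symmetric hypotheses, such as Gaussian means with arbitrary effect sizes, the intersection rule needs no correction that depends on $K$. In the Gaussian case, at a fixed level and for large $K$, the standard thresholds increase the expected sample size by more than 45%.

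## 1. Introduction

Sequential multiple testing procedures that control the familywise errors of both types were introduced by De and Baron (2012a,b) and Bartroff and Song (2014). One of them is the *intersection rule*, which stops when no log-likelihood ratio lies in an interval $(-a,b)$. Song and Fellouris (2017) proved that it is asymptotically optimal in the absence of prior information. For the case of exactly $m$ signals they proposed the *gap rule*, which stops when the $m$-th and $(m+1)$-th largest log-likelihood ratios differ by at least $c$, and proved its asymptotic optimality as well. For $m=1$ this is a case of the matrix test of Armitage (1950), studied by Dragalin et al. (2000) and, as the "max-versus-next" test, by McMillen and Holmes (2006).

When $\mathcal A$ is the true set of signals, the decisions $d_G$ and $d_I$ of the two rules are known to satisfy
$$
\mathsf P_{\mathcal A}(d_G\ne\mathcal A)\le m(K-m)e^{-c},\qquad \mathsf P_{\mathcal A}(d_I\not\subset\mathcal A)\le Ke^{-b}.\tag{1.1}
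$$
Later work has treated other error metrics (Song and Fellouris, 2019; He and Bartroff, 2021), more than two hypotheses per stream (Xing, 2026), and second-order optimality for fixed $K$ (Liu and Song, 2026). Bose and Bartroff (2025) extend (1.1) to weighted rules and prove optimality at level $\alpha$ when $K=o(|\log\alpha|^{1/4})$. To our knowledge, the dependence on $K$ in (1.1) has not been improved. Boole's inequality can be avoided by thresholding a posterior probability (Bechhofer et al., 1968; Baum and Veeravalli, 1994), but this leads to different procedures.

Our question comes from a table in Song and Fellouris (2017), who noted that (1.1) is crude. For $K=c=10$ and $m=1,3,5$, they report error probabilities of $5.0$, $6.0$ and $6.1$ times $10^{-5}$. The factor $m(K-m)$ equals $9$, $21$ and $25$, yet all three probabilities are close to $e^{-c}\approx4.5\cdot10^{-5}$. *Do these rules correct for multiplicity by themselves?* Both wait until an interval is free of statistics, and a stream is much more likely to be inside that interval than on its wrong side. Waiting for all streams to clear the interval might therefore be correction enough.

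We show that this is almost true for the gap rule, and we identify the remainder. With $m_*=\min\{m,K-m\}$, Theorem 3.4 states that
$$
\mathsf P_{\mathcal A}(d_G\ne\mathcal A)\asymp\min\{1,\,e^{-c}M(c)\},\qquad
M(c):=1+\frac{\log K}{c+\sqrt{\log K\,\log m_*}},\tag{1.2}
$$
uniformly in $K$, $m$ and $c\ge1$. For large $K$ the true multiplicity factor is thus largest when $m_*=1$ and smallest when $m=K/2$. This is the reverse of the order in (1.1).

For the intersection rule with symmetric, not necessarily identical, hypotheses and $a=b$, we show that $K$ in (1.1) can be replaced by an absolute constant. We also find the exact order of the worst-case error when $a\neq b$, and we show that symmetry cannot be omitted.

Section 2 formulates the problem. Sections 3 and 4 treat the gap rule and the intersection rule. Section 5 quantifies the effect on the sample size, and Section 6 concludes. Three lemmas on a single stream are proved in the Appendix.

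## 2. Problem formulation

There are $K$ independent streams. The observations in stream $k$ are i.i.d., with density $f_0^k$ (noise) or $f_1^k$ (signal), and these two laws are distinct and mutually absolutely continuous. Let $\lambda^k(n)$ be the log-likelihood ratio of the first $n$ observations, and let $\xi^k=\lambda^k(1)$. We write $\mathsf P_{\mathcal A}$ for the joint law when $\mathcal A\subset\{1,\dots,K\}$ is the set of signals, and $\mathcal F_n$ for the information at time $n$. For a single stream we drop the index and write $\mathsf P_0,\mathsf P_1$.

Let $\lambda^{(1)}(n)\ge\dots\ge\lambda^{(K)}(n)$ be the ordered statistics. The two rules stop at
$$
T_G=\inf\{n\ge1:\lambda^{(m)}(n)-\lambda^{(m+1)}(n)\ge c\},\qquad
T_I=\inf\{n\ge1:\lambda^k(n)\notin(-a,b)\text{ for all }k\}.
$$
The set $d_G$ consists of the $m$ streams with the largest statistics at $T_G$, and $d_I=\{k:\lambda^k(T_I)\ge b\}$. Both times are almost surely finite.

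### 2.1. Assumptions and notations

Each result uses one or both of the following assumptions.

**(L)** The pair $(f_0^k,f_1^k)=(f_0,f_1)$ does not depend on $k$, and $\xi$ has a log-concave Lebesgue density under $\mathsf P_0$.

**(S)** For each $k$, the density of $\xi^k$ under $\mathsf P_0$ is $\rho_ke^{-x/2}g^k(x)$, where $g^k$ is an even probability density that is nonincreasing on $(0,\infty)$. Necessarily $\rho_k=\int\sqrt{f_0^kf_1^k}<1$.

Assumption (L) holds for any two members of a natural exponential family with log-concave densities on the line. Assumption (S) holds for $\mathcal N(0,1)$ versus $\mathcal N(\theta_k,1)$, with $\rho_k=e^{-\theta_k^2/8}$.

Under (L), the positive constants $C,\delta$ may change from line to line. They, and the constants implicit in $\lesssim,\gtrsim,\asymp$, depend only on $(f_0,f_1)$. Let $p_n(x)$ and $q_n(x)=e^xp_n(x)$ be the densities of $\lambda(n)$ under $\mathsf P_0$ and $\mathsf P_1$, and set
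$$
G_n(x)=\mathsf P_0(\lambda(n)>x),\qquad F_n(x)=\mathsf P_1(\lambda(n)\le x),\qquad\psi(s)=\log\mathsf E_0[e^{s\xi}].
$$
Log-concave densities have exponential tails, so $\psi$ is finite in a neighborhood of $[0,1+\eta]$ for some $\eta\in(0,1]$, and $\psi''\asymp1$ on this interval. We have $\psi(0)=\psi(1)=0$, $\psi'(0)=-D_0$ and $\psi'(1)=D_1$, where $D_0,D_1$ are the Kullback–Leibler numbers.

For $t>0$ and $-tD_0\le x\le t\psi'(1+\eta)$, define $s=s(t,x)$ by $t\psi'(s)=x$, and let $J=J(t,x)=sx-t\psi(s)$. Then $\partial_xJ=s$ and $\partial_tJ=-\psi(s)$. Moreover, $\psi''\asymp1$ gives
$$
J\asymp ts^2,\qquad J-x\asymp t(1-s)^2,\qquad |x-tD_1|\asymp|J-tD_1|\asymp t|1-s|.\tag{2.1}
$$
For $j>0$, the level curve $J(t,x(t))=j$ has slope $\psi(s)/s$. Hence
$$
x(j/D_1)=j,\qquad x'(t)>0\ \text{ for }t<j/D_1,\qquad -D_0\le x'(t)\le0\ \text{ for }t\ge j/D_1.\tag{2.2}
$$

## 3. Known number of signals

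In this section (L) holds and $|\mathcal A|=m\in\{1,\dots,K-1\}$. Exchanging $f_0$ and $f_1$ preserves (L) and replaces $m$ by $K-m$. In the proofs we therefore assume $m\le L:=K-m$, and we write $\ell=\log L$.

### 3.1. An upper bound on the error probability

We replace the union bound over pairs of streams by a sum over the times and positions at which an incorrect gap can occur.

**Lemma 3.1.** *For $c\ge1$ we have $\mathsf P_{\mathcal A}(d_G\ne\mathcal A)\lesssim e^{-c}M(c)$.*

*Proof.* By (1.1) we may assume that $L$ is large, so that $\ell\asymp\log K$. The claim is trivial for bounded thresholds, and $M(c+1)\asymp M(c)$. It therefore suffices to bound the error probability of the rule with threshold $c+1$, where $c\ge2$.

Write $y=x+c$. Let $\pi_n(x)$ be the probability that, at time $n$, there are $L$ statistics not exceeding $x$ and $m$ statistics above $y$, and the latter are not all signals. If the rule errs at time $n$, this event occurs for all $x$ in an interval of length one. So the error probability is at most $\sum_n\int\pi_n(x)\,dx$. We have
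$$
\pi_n(x)=\sum_{r=1}^m\binom mr\binom Lr\big[F_n(x)G_n(y)\big]^r(1-F_n(y))^{m-r}(1-G_n(x))^{L-r}.
$$
By Lemma A.1(iii), $F_n(x)G_n(y)\le[2e^{-c}F_n(y)]\,[G_n(x)/2]$. Apply this to $r-1$ of the $r$ factors. Then use $\binom mr\le m\binom{m-1}{r-1}$ and $\binom Lr\le L\binom{L-1}{r-1}$, and bound the sum of products by the product of two binomial sums. With
$$
\mu_0=LG_n(x),\qquad\mu_1=mF_n(y),\qquad H=m\big[1-(1-2e^{-c})F_n(y)\big]^{m-1},
$$
we obtain
$$
\pi_n(x)\le2L\,F_n(x)G_n(y)\,e^{-\mu_0/2}H,\qquad H\le 2m\,e^{-\mu_1/2}.\tag{3.1}
$$
We cover the pairs $(n,x)$ by four regions.

**Region 1: $\mu_0>4\ell$.** Here $\pi_n(x)\lesssim F_n(x)G_n(y)$. Let $S_n$ be a noise statistic minus a signal statistic, and let $\tilde{\mathsf E}$ denote expectation with the roles of these two streams exchanged. Then
$$
\sum_n\int F_n(x)G_n(y)\,dx=\sum_n\mathsf E[(S_n-c)^+]=\sum_n\tilde{\mathsf E}\big[e^{-S_n}(S_n-c)^+\big]\lesssim e^{-c}.
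$$
The last step holds because a random walk with positive drift spends a uniformly bounded expected time in each unit interval.

Outside Region 1 we have $G_n(x)\le4\ell/L$. For large $L$, Lemma A.1(i) then implies that $x>-nD_0$, and that $J(n,x)\ge1$ if $x\le nD_1$.

**Region 2: $\mu_0\le4\ell$ and $y<-nD_0/2$.** By Lemma A.1(i), $F_n(y)\lesssim\sqrt n\,e^yG_n(y)$, so $\mu_1\lesssim\sqrt n\,e^y\mu_0$. By (3.1) and Lemma A.1(iii),
$$
\pi_n(x)\lesssim e^{-c}\mu_1\mu_0e^{-\mu_0/2}\lesssim e^{-c}\sqrt n\,e^y .
$$
The contribution is $\lesssim e^{-c}\sum_n\sqrt n\,e^{-nD_0/2}\lesssim e^{-c}$.

**Region 3: $\mu_0\le4\ell$, $y\ge-nD_0/2$ and $x\le nD_1$.** Put $j=J(n,x)\in[1,nD_1]$ and $\Delta=nD_1-x\geq 0$. We use four facts:

- $n\lesssim j+\Delta$, by (2.1);
- $F_n(x)\asymp q_n(x)\,n/(\sqrt n+\Delta)$, by Lemma A.1(i);
- $G_n(y)\lesssim p_n(y)$, by Lemma A.2;
- $q_n(x)p_n(y)=e^{-c}p_n(x)q_n(y)$.

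Together with (3.1), they give
$$
\pi_n(x)\lesssim e^{-c}\,\big[Lp_n(x)e^{-\mu_0/2}\big]\,\big[mq_n(y)e^{-\mu_1/2}\big]\Big(1+\frac j{\sqrt n+\Delta}\Big).
$$
For each $n$ we change variables from $x$ to $j$. Let $\omega(j)=Lj^{-1/2}e^{-j}$. Since $dj=s\,dx$ and $s\sqrt n\asymp\sqrt j$, Lemma A.1(i) gives $Lp_n(x)\,dx\asymp\omega(j)\,dj$ and $\mu_0\asymp\omega(j)$. The contribution of Region 3 is therefore
$$
\lesssim e^{-c}\int_1^\infty\omega(j)e^{-\delta\omega(j)}\,\Sigma(j)\,dj,\qquad
\Sigma(j):=\sum_n mq_n(y_n)e^{-\mu_1/2}\Big(1+\frac j{\sqrt n+\Delta}\Big).\tag{3.2}
$$
Here $x_n$ solves $J(n,x_n)=j$ for $n\ge j/D_1$, and $y_n=x_n+c$. The quantities $\mu_1$ and $\Delta$ are evaluated at $(n,x_n)$, and the sums below run over those $n$ for which this pair lies in Region 3.

By (2.2), $y_n$ is nonincreasing. With $R_n$ as in Lemma A.2, the sequence $r_n=mR_n(y_n)$ is then nonincreasing. For the terms of the sum, that lemma gives $mq_n(y_n)\lesssim r_n-r_{n+1}$ and $\mu_1\gtrsim r_n$. Thus
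$$
\sum_nmq_n(y_n)e^{-\mu_1/4}\lesssim\sum_n(r_n-r_{n+1})e^{-\delta r_n}\le\int_0^\infty e^{-\delta r}dr\lesssim1.\tag{3.3}
$$

We bound the weight $j/(\sqrt n+\Delta)$ in two ways. First, $\mu_1\ge mF_n(x_n)\gtrsim me^{-C\Delta^2/n}$ by Lemma A.1(i), so $\log(2m)\lesssim(1+\Delta^2/n)(1+\mu_1)$. Since $j\lesssim n$, it follows that
$$
\frac j{\sqrt n+\Delta}\lesssim e^{\mu_1/4}\sqrt{j/\log(2m)} .
$$
By (3.3), $\Sigma(j)\lesssim1+\sqrt{j/\log(2m)}$.

Second, by (3.3) the terms with $\Delta\ge c/2$ contribute $\lesssim1+j/c$ to $\Sigma(j)$. There are $\lesssim c$ other terms, since $\Delta$ increases by at least $D_1$ at each step. For these we have $y_n-nD_1>c/2$. Hence $\mu_1\gtrsim m$, so that $me^{-\mu_1/2}\lesssim1$, and Lemma A.1(iv) gives $q_n(y_n)\lesssim\sqrt n/c^2$. The weight therefore contributes $\lesssim j/c^2$ for each such term, and $\Sigma(j)\lesssim1+j/c$.

The measure $\omega e^{-\delta\omega}dj$ on $[1,\infty)$ has bounded mass, because $\omega\le-\omega'$. Its density is at most $e^{\ell-j}$. So it integrates $j$ and $\sqrt j$ to $\lesssim\ell$ and $\lesssim\sqrt\ell$. By (3.2), Region 3 contributes
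$$
\lesssim e^{-c}\Big(1+\min\big\{\ell/c,\ \sqrt{\ell/\log(2m)}\big\}\Big).
$$

**Region 4: $x>nD_1$.** We may assume $G_n(x)>0$. Let $s=s(n,x)$ if $x\le n\psi'(1+\eta)$, and $s=1+\eta$ otherwise. By Lemmas A.1(ii) and A.2, $G_n(y)\lesssim e^{-sc}p_n(x)$, so
$$
\pi_n(x)\lesssim e^{-sc}H\cdot Lp_n(x)e^{-\mu_0/2}.
$$
Since $F_n(y)\ge F_n(nD_1)\gtrsim1$, we have $H\lesssim1$. For $m\ge2$, Chernoff's bound and (2.1) also give
$$
H\le m(1-\delta)^{m-2}\big(1-F_n(y)+2e^{-c}\big)\lesssim\frac{e^{-\delta n(s-1)^2}+e^{-c}}{\log m}.
$$

For each $n$ we now change variables from $x$ to $\mu_0\in(0,L)$, so that $Lp_n(x)\,dx=|d\mu_0|$. Fix $\mu_0$, put $z=\log(L/\mu_0)$, and let $x_n$ solve $G_n(x_n)=e^{-z}$. By Lemma A.1(i), every $n$ with $x_n>nD_1$ satisfies $z\ge nD_1+\frac12\log n-C$. Let $N$ be the largest such $n$, if there is one. Then $N\lesssim1+z$.

If $nD_1<x_n\le n\psi'(1+\eta)$, Lemma A.1(i) and (2.1) give $z\le nD_1+Cn(s-1)+\frac12\log n+C$. Comparing this with the lower bound for $z$ at $N$, we find that every $n$ with $x_n>nD_1$ satisfies
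$$
s-1\gtrsim\min\{1,(N-n-C)^+/n\}.
$$
Summing over these $n$ gives
$$
\sum_ne^{-(s-1)c}\lesssim1+N/c,\qquad\sum_ne^{-\delta n(s-1)^2}\lesssim\sqrt N .
$$
We integrate against $e^{-\mu_0/2}d\mu_0$. Region 4 then contributes $\lesssim e^{-c}(1+\ell/c)$. For $m\ge2$ its contribution is also $\lesssim e^{-c}(\sqrt\ell+e^{-c}\ell)/\log m$.

Adding the four regions, the error probability is $\lesssim e^{-c}(1+\ell/c)$. For $m\ge2$ it is also $\lesssim\zeta+\zeta^2$, where $\zeta=e^{-c}\sqrt{\ell/\log m}$. As it is at most one, it is then $\lesssim\zeta$. The smaller of the two bounds is $\lesssim e^{-c}M(c)$. ∎

### 3.2. A lower bound on the error probability

Set
$$
W_n=\min_{k\in\mathcal A}\lambda^k(n),\qquad V_n=\max_{i\notin\mathcal A}\lambda^i(n),\qquad
Z_n=\sum_{k\in\mathcal A}\sum_{i\notin\mathcal A}e^{\lambda^i(n)-\lambda^k(n)}.
$$
The next lemma lets us replace $T_G$ by a more convenient stopping time.

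**Lemma 3.2.** *For every almost surely finite stopping time $\sigma$,*
$$
2\,\mathsf P_{\mathcal A}(d_G\ne\mathcal A)\ge\mathsf E_{\mathcal A}\big[Z_\sigma\wedge1;\ W_\sigma-V_\sigma\ge c\big].
$$

*Proof.* Let $\mathcal C=\mathcal A\cup\{i\}\setminus\{k\}$, with $k\in\mathcal A$ and $i\notin\mathcal A$. By exchangeability and Wald's likelihood ratio identity,
$$
\mathsf P_{\mathcal A}(d_G=\mathcal C)=\mathsf P_{\mathcal C}(d_G=\mathcal A)=\mathsf E_{\mathcal A}\big[e^{\lambda^i(T_G)-\lambda^k(T_G)};d_G=\mathcal A\big].
$$
Summing over $k$ and $i$ gives $\mathsf P_{\mathcal A}(d_G\ne\mathcal A)\ge\mathsf E_{\mathcal A}[Z_{T_G};d_G=\mathcal A]$. Hence $2\mathsf P_{\mathcal A}(d_G\ne\mathcal A)\ge\mathsf E_{\mathcal A}[Z_{T_G}\wedge1]$.

Under $\mathsf P_{\mathcal A}$ the process $Z$ is a martingale, so $Z\wedge1$ is a bounded supermartingale. The last expectation is therefore at least $\mathsf E_{\mathcal A}[Z_\sigma\wedge1;T_G\le\sigma]$. Finally, $W_\sigma-V_\sigma\ge c$ implies $T_G\le\sigma$. ∎

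**Lemma 3.3.** *For $c\ge1$ we have $\mathsf P_{\mathcal A}(d_G\ne\mathcal A)\gtrsim1\wedge e^{-c}M(c)$.*

*Proof.* **Step 1: the bound $e^{-c}$.** Let $\sigma=\inf\{n:W_n-V_n\ge c\}$, and let $\kappa$ be as in Lemma A.3. Condition on $\mathcal F_{n-1}$, on the event $\{\sigma\ge n\}$. Put
$$
u=c-W_{n-1}+V_{n-1}>0,\qquad U=W_n-W_{n-1},\qquad U'=V_{n-1}-V_n.
$$
The variables $U$ and $U'$ are conditionally independent.

The event $\{U+U'\ge u+2\kappa\}$ is covered by three cases: $U'\le u+\kappa$; $U\le u+\kappa$; and $U\wedge U'>u+\kappa$. Apply Lemma A.3 to $U$ given $U'$ in the first and third cases, and to $U'$ given $U$ in the second. In each case the conditional probability is at most one sixth of that of $\{U+U'\ge u\}$.

Summing over $n$, we get $W_\sigma-V_\sigma<c+2\kappa$ with probability at least $1/2$. Since $Z_\sigma\ge e^{V_\sigma-W_\sigma}$, Lemma 3.2 gives $\mathsf P_{\mathcal A}(d_G\ne\mathcal A)\gtrsim e^{-c}$.

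We may now assume that $M(c)$ exceeds any given constant. Then $\ell$ is as large as we wish, and
$$
w:=c+\sqrt{\ell\log(2m)}
$$
is as small a multiple of $\ell$ as we wish. Let $j=\ell-\frac12\log\ell$ and $t_0=j/D_1$, and let $x_n$ solve $J(n,x_n)=j$. For a small constant $\varepsilon>0$ and all $n$ with $|n-t_0|\le\varepsilon\ell$, the point $x_n$ exists, $n\asymp\ell$, and $s(n,x_n)\in[1/2,1+\eta/2]$. For these $n$, (2.1) and Lemma A.1(i) give
$$
|s(n,x_n)-1|\lesssim|n-t_0|/\ell,\qquad LG_n(x_n)\asymp1,\qquad\mathsf P_{\mathcal A}(V_n\le x_n)\ge\delta_0,\tag{3.4}
$$
with a constant $\delta_0>0$.

**Step 2: the bound $1\wedge e^{-c}\ell/w$.** Let $n_0=\lceil t_0\rceil$ and $n_1=n_0+\lceil C_1w\rceil$, with $C_1$ a large constant. We may assume $n_1\le t_0+\varepsilon\ell$. Let $\sigma$ be the first $n\in[n_0,n_1]$ with $W_n\ge x_n+c$, and let $\sigma=n_1$ if there is none.

By Lemma A.1(i) and (3.4), $\mathsf P_{\mathcal A}(W_{n_0}<x_{n_0}+c)\ge F_{n_0}(x_{n_0})\ge2\delta_1$ for a constant $\delta_1>0$. Since $x_{n_1}\le j$ and $w^2/\ell\ge\log(2m)$, we can choose $C_1$ so that
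$$
\mathsf P_{\mathcal A}(W_{n_1}<x_{n_1}+c)\le mF_{n_1}(j+c)\le Cm\,e^{-\delta(C_1D_1-1)^2w^2/\ell}\le\delta_1 .
$$
So the first crossing occurs in $(n_0,n_1]$ with probability at least $\delta_1$.

On $\{\sigma\ge n\}$ with $n>n_0$, (2.2) gives $x_n+c-W_{n-1}\ge-D_0$. By Lemma A.3, the event
$$
B=\{\sigma>n_0,\ \ x_\sigma+c\le W_\sigma<x_\sigma+c+\kappa\}
$$
has probability at least $5\delta_1/6$. Both $B$ and $\sigma$ are independent of the noise streams.

Fix $n\in(n_0,n_1]$ and condition on $V_n\le x_n$. Then $Y_n=\sum_{i\notin\mathcal A}e^{\lambda^i(n)-x_n}$ is a sum of independent variables with values in $[0,1]$. By Lemma A.1(i) and (3.4), its mean is at least
$$
Le^{-x_n}F_n(x_n)\gtrsim\frac{\sqrt\ell}{1+w/\sqrt\ell}\gtrsim\frac\ell w.
$$
Its variance is at most its mean, which is large. By Chebyshev's inequality, $Y_n\gtrsim\ell/w$ with conditional probability at least $1/2$.

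On $B\cap\{V_\sigma\le x_\sigma\}$ we have $W_\sigma-V_\sigma\ge c$ and $Z_\sigma\ge e^{-c-\kappa}Y_\sigma$. Lemma 3.2 gives the bound of this step. It proves the lemma unless $m=1$ and $c\le\sqrt\ell$.

**Step 3: $m=1$ and $c\le\sqrt\ell$.** Here we count the errors made before the signal reaches the front. Let $\mathcal A=\{1\}$. For a large constant $C_2$, let $I$ be the set of integers $n$ with
$$
C_2\sqrt\ell\le t_0-n\le C_2\sqrt\ell+\varepsilon\ell/(2c).
$$
For large $\ell$ we have $|I|\gtrsim\ell/c$, (3.4) holds on $I$, and $x_n$ is increasing on $I$.

For $n\in I$ and $x\in[x_n,x_n+c+1]$ we have $s(n,x)-1\lesssim(t_0-n+c)/\ell\lesssim1/c$. Hence $J(n,x)\le j+c+C$, and $p_n(x)\gtrsim e^{-c}/L$.

Since $\lambda$ has negative drift under $\mathsf P_0$, there is $\chi\in(0,1]$ with $\mathsf P_0(\lambda(n)<-\chi\text{ for all }n\ge1)>0$. The events
$$
\{0\le\lambda(n)-x_n-c\le\chi,\ \ \lambda(n')<\lambda(n)-\chi\text{ for all }n'>n\},\qquad n\in I,
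$$
are disjoint, because $x_n$ is increasing. Therefore
$$
p:=\mathsf P_0\big(\lambda(n)\ge x_n+c\text{ for some }n\in I\big)\gtrsim\frac{e^{-c}\ell}{cL}.
$$

For a noise stream $i$, let $B_i$ be the event that, at some time $n\le\max I$, stream 1 has the largest statistic among the $L$ streams other than $i$. By a change of measure to $\mathsf P_\emptyset$, the probability that this happens at a given time $n$ with $\lambda^1(n)\le\ell-2\log\ell$ is at most $e^{\ell-2\log\ell}/L=\ell^{-2}$. By Kolmogorov's inequality, $\lambda^1$ exceeds $\ell-2\log\ell$ by time $\max I$ with probability $\lesssim C_2^{-2}$. We fix $C_2$ so that $\mathsf P_{\mathcal A}(B_i)\le\delta_0/2$ for large $\ell$.

Let $\sigma_i$ be the first $n\in I$ with $\lambda^i(n)\ge x_n+c$. Let $E_i$ be the event that $\sigma_i$ exists, all other noise statistics are at most $x_{\sigma_i}$ at that time, and $B_i$ fails. On $E_i$ we also have $\lambda^1(\sigma_i)\le x_{\sigma_i}$. So the rule stops by time $\sigma_i$, and it does not select stream 1.

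Conditioning on stream $i$ and using (3.4), we get $p\delta_0/2\le\mathsf P_{\mathcal A}(E_i)\le p$. By independence, $\mathsf P_{\mathcal A}(E_i\cap E_{i'})\le p^2$ for $i\ne i'$. The second moment inequality gives
$$
\mathsf P_{\mathcal A}\Big(\bigcup_iE_i\Big)\ge\frac{(Lp\delta_0/2)^2}{Lp+L^2p^2}\gtrsim1\wedge\frac{e^{-c}\ell}c .\qquad∎
$$

### 3.3. The required threshold

For $\alpha\le1/e$, let
$$
c_\alpha=|\log\alpha|+\log M\big(|\log\alpha|+\log\log(3K)\big).
$$
The next theorem shows that this is the correct threshold up to an additive constant.

**Theorem 3.4.** *Suppose that (L) holds. For all $K\ge2$, $1\le m\le K-1$, $|\mathcal A|=m$ and $c\ge1$,*
$$
\mathsf P_{\mathcal A}(d_G\ne\mathcal A)\asymp1\wedge e^{-c}\Big(1+\frac{\log K}{c+\sqrt{\log K\,\log m_*}}\Big).
$$
*Moreover, there are $C$ and $\alpha_0>0$, depending only on $(f_0,f_1)$, such that for every $\alpha\le\alpha_0$ the error probability is at most $\alpha$ if $c\ge c_\alpha+C$, and exceeds $\alpha$ if $1\le c\le c_\alpha-C$.*

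*Proof.* The first claim is Lemmas 3.1 and 3.3. Since $M$ is decreasing, the second follows once we show that $e^{-c_\alpha}M(c_\alpha)\asymp\alpha$. This amounts to $M(c_\alpha)\asymp M(\bar c)$, where $\bar c=|\log\alpha|+\log\log(3K)$.

Note that $|\log\alpha|\le c_\alpha\le\bar c$. If $|\log\alpha|\ge\log\log(3K)$, then $c_\alpha\asymp\bar c$. Otherwise $\bar c\le2\log\log(3K)$, and there are two cases. If $m_*\ge2$, then $\bar c\lesssim\sqrt{\log K\log m_*}$, which suffices. If $m_*=1$, then $\log M(\bar c)\gtrsim\log\log(3K)$, so again $c_\alpha\asymp\bar c$. ∎

**Remark 3.1.** For fixed $\alpha\le\alpha_0$ and large $K$, the corrections compare as follows, up to bounded terms.

| Number of signals | Correction from (1.1) | Required correction |
|---|---|---|
| $m_*=1$ | $\log K$ | $\log\log K-\log\log\log K$ |
| $m_*\ge2$ | $\log K+\log m_*$ | $\frac12\log(\log K/\log m_*)$ |
| $m_*\ge K^\gamma$, with $\gamma>0$ fixed | $\log K+\log m_*$ | $0$ |

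The required correction is also bounded, for every $m$, when $\alpha\le K^{-\gamma}$.

## 4. The case of no prior information

### 4.1. Error control for any number of streams

Suppose that (S) holds. Put $h=a\wedge b$, and call a stream *undecided* at time $n$ if $|\lambda(n)|<h$. The law of the process $|\lambda|$ is the same under $\mathsf P_0$, under $\mathsf P_1$, and under their equal mixture $\bar{\mathsf P}$.

The $n$-fold convolution $g_n$ of $g$ is even and nonincreasing on $(0,\infty)$, by Wintner's theorem (see Dharmadhikari and Joag-Dev, 1988). The probability of being undecided is
$$
u(n)=\rho^n\int_{-h}^h\cosh(x/2)\,g_n(x)\,dx\ \ge\ 4\rho^ng_n(h)\sinh(h/2).\tag{4.1}
$$

**Lemma 4.1.** *Let $n\ge1$ and $r\ge0$.*

*(i) We have $u(n)-u(n+1)\ge4(1-\rho)\rho^ng_n(h)\sinh(h/2)$.*

*(ii) If $h\ge2$, the stream is undecided at all times in $[n,n+r]$ with probability at least $u(n)/5-200\,[u(n)-u(n+r)]$.*

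*Proof.* We may take $r\ge1$. Let $\phi(x)=\cosh(x/2)1_{\{|x|<h\}}$ and $Q=\phi-\rho^r\phi*g_r$, so that
$$
u(n)-u(n+r)=\rho^n\int g_nQ.
$$
Convolution with $\rho^rg_r$ leaves $\cosh(x/2)$ unchanged. Hence $0\le Q\le\phi$ on $(-h,h)$, and $Q\le0$ elsewhere. By the monotonicity of $g_n$,
$$
\int g_nQ\ge g_n(h)\int Q=g_n(h)(1-\rho^r)\int\phi .
$$
Since $\int\phi=4\sinh(h/2)$, taking $r=1$ proves (i).

For (ii), suppose first that $\rho^r<0.99$. We have $\int Q^-=\int Q^+-(1-\rho^r)\int\phi\le\rho^r\int Q^+$. By monotonicity, $\int g_nQ^-\le\rho^r\int g_nQ^+$.

Under $\bar{\mathsf P}$ the process $\lambda$ is Markov, with $r$-step transition density $\rho^rg_r(y-x)\cosh(y/2)/\cosh(x/2)$. Therefore
$$
\bar{\mathsf P}\big(|\lambda(n)|<h\le|\lambda(n+r)|\big)=\rho^n\int g_nQ^+\le\frac{u(n)-u(n+r)}{1-\rho^r}.
$$
The transition density also shows that, from any $x>0$, the process is at or above $x$ at a given later time with probability at least $1/2$. The symmetric statement holds for $x<0$. By the strong Markov property, the probability of being undecided at $n$ but not throughout $[n,n+r]$ is at most twice the last display. This gives (ii) in this case.

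Suppose now that $\rho^r\ge0.99$. Under $\mathsf P_1$, the process $\rho^{-i}e^{-\lambda(i)/2}$ is a martingale with mean one, and its variance at time $r$ is $\rho^{-2r}-1<0.021$. By Kolmogorov's inequality, it stays in $(0.7,1.3)$ up to time $r$ with probability at least $1/2$. On that event $\max_{i\le r}|\lambda(i)|<1$.

By the monotonicity of $g_n$,
$$
\mathsf P_1(|\lambda(n)|\le h-1)\ge u(n)\frac{\sinh((h-1)/2)}{\sinh(h/2)}\ge\frac25u(n).
$$
By independence of the increments, the probability in (ii) is at least $u(n)/5$. ∎

Part (i) already gives an explicit bound that does not involve $K$.

**Theorem 4.2.** *Suppose that (S) holds and $a=b>0$, and let $\bar\rho=\max_k\rho_k$. For every $K$ and $\mathcal A$,*
$$
\mathsf P_{\mathcal A}(d_I\ne\mathcal A)\le\frac1{(1-\bar\rho)(e^b-1)}.
$$

*Proof.* By Lemma 4.1(i), the probability that stream $k$ is beyond the wrong threshold at time $n$ is
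$$
\rho_k^n\int_b^\infty e^{-x/2}g_n^k(x)\,dx\le2\rho_k^ng_n^k(b)e^{-b/2}\le\frac{u_k(n)-u_k(n+1)}{(1-\bar\rho)(e^b-1)}.
$$
An error at time $n$ requires one such stream, with no other stream undecided. Hence
$$
\begin{aligned}
(1-\bar\rho)(e^b-1)\,\mathsf P_{\mathcal A}(d_I\ne\mathcal A)
&\le\sum_n\sum_k\big[u_k(n)-u_k(n+1)\big]\prod_{i\ne k}(1-u_i(n))\\
&\le\sum_n\Big[\prod_k(1-u_k(n+1))-\prod_k(1-u_k(n))\Big]\le1.\qquad∎
\end{aligned}
$$

For $\mathcal N(0,1)$ versus $\mathcal N(\theta,1)$, the factor $1/(1-\bar\rho)$ is about $32.5$ when $\theta=0.5$ and $8.5$ when $\theta=1$. The next theorem removes the dependence on the effect sizes and allows unequal thresholds.

**Theorem 4.3.** *There is an absolute constant $C_0$ such that, under (S), for all $K$, $\mathcal A$ and $a,b\ge2$,*
$$
\mathsf P_{\mathcal A}(d_I\not\subset\mathcal A)\le C_0\,e^{-(b+a\wedge b)/2},\qquad
\mathsf P_{\mathcal A}(\mathcal A\not\subset d_I)\le C_0\,e^{-(a+a\wedge b)/2}.
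$$

*Proof.* By symmetry it suffices to prove the first bound. We apply Ville's inequality from time $n$ onwards, split according to whether $|\lambda(n)|<h$, and use (4.1):
$$
\begin{aligned}
\mathsf P_0\Big(\sup_{i\ge n}\lambda(i)\ge b\Big)&\le\mathsf E_0\big[1\wedge e^{\lambda(n)-b}\big]\\
&\le e^{-b}u(n)+4e^{-b/2}\rho^ng_n(h)\le4e^{-(b+h)/2}u(n).
\end{aligned}
$$
Let $\tau_k$ be the first time $n\ge1$ at which no stream other than $k$ is undecided. It is independent of stream $k$, and $\tau_k\le T_I$. Put $\tau=\min_k\tau_k$ and $U(n)=\sum_ku_k(n)$. Since each $u_k$ is nonincreasing,
$$
\mathsf P_{\mathcal A}(d_I\not\subset\mathcal A)\le4e^{-(b+h)/2}\sum_k\mathsf E_{\mathcal A}[u_k(\tau_k)]\le4e^{-(b+h)/2}\,\mathsf E_{\mathcal A}[U(\tau)].
$$

Let $\beta=1+1/2000$. For $i\ge0$, the set $I_i=\{n\ge1:\beta^i\le U(n)<\beta^{i+1}\}$ is a finite interval. If it is nonempty, let $N_i$ be the number of streams that are undecided throughout it. This is a sum of independent indicators. By Lemma 4.1(ii), its mean is at least $\beta^i/5-200(\beta-1)\beta^i=\beta^i/10$.

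If $\tau\in I_i$, then $N_i\le1$. This has probability at most $2\mathsf E[2^{-N_i}]\le2e^{-\beta^i/20}$. Therefore
$$
\mathsf E_{\mathcal A}[U(\tau)]\le1+2\sum_{i\ge0}\beta^{i+1}e^{-\beta^i/20},
$$
which is a finite absolute constant. ∎

### 4.2. A matching lower bound

**Theorem 4.4.** *Suppose that (L) holds, and let $s_*\in(0,1)$ be the minimizer of $\psi$. For $a,b\ge2$,*
$$
\sup_{K\geq 1}\mathsf P_\emptyset(d_I\ne\emptyset)\gtrsim e^{-b}+e^{-s_*(a+b)}.
$$
*If (S) also holds, then*
$$
\sup_{K,\mathcal A}\mathsf P_{\mathcal A}(d_I\not\subset\mathcal A)\asymp e^{-(b+a\wedge b)/2}.
$$

*Proof.* Call the first supremum $P$. For $K=1$, Wald's likelihood ratio identity and Lemma A.3 give
$$
P\ge\mathsf E_1\big[e^{-\lambda(T_I)};\lambda(T_I)\ge b\big]\ge\tfrac56e^{-b-\kappa}(1-e^{-a}).
$$

For the second term we may assume $P\le1/8$. Choose $n_1$ such that $G_n(b)>0$ for all $n\ge n_1$. Since $G_n(b)\to0$, there are arbitrarily large $n$ with $G_n(b)=\min_{n_1\le i\le n}G_i(b)$. For such an $n$, take $K=\lceil1/(2G_n(-a))\rceil$.

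Let $T_k$ be the stopping time of the intersection rule applied to the streams other than $k$. Then $\mathsf P_\emptyset(T_k\le n)\ge1-(K-1)G_n(-a)\ge1/2$. Also, $\mathsf P_\emptyset(T_k<n_1)\to0$ as $n\to\infty$, since $K\to\infty$ and zero is interior to the support of each $\lambda(i)$.

So for large $n$, with probability at least $1/4$, we have $n_1\le T_k\le n$ and the other streams yield no false positive. If in addition $\lambda^k(T_k)\ge b$, then $d_I=\{k\}$. These events are disjoint for different $k$, and so
$$
P\ge\frac{KG_n(b)}4\ge\frac{G_n(b)}{8G_n(-a)}\gtrsim e^{-[J(n,b)-J(n,-a)]},
$$
by Lemma A.1(i). The bracket tends to $s_*(a+b)$ as $n\to\infty$, which proves the first claim.

Under (S) we have $\psi(s)=\psi(1-s)$, so $s_*=1/2$. The second claim now follows from Theorem 4.3. ∎

**Remark 4.1.** Symmetry cannot be dropped from Theorem 4.3. For exponential observations with rate $1$ versus rate $2$, we have $s_*=1/\log2-1<0.445$. With $a=b$, the supremum over $K$ of the type I error is then $\gtrsim e^{-0.89b}$.

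**Remark 4.2.** The *incomplete rule* of De and Baron (2012a) fixes the decision in each stream at its first exit from $(-a,b)$, so its errors are independent across streams. Under (L) and for $a,b\geq2$, its type I error under $\mathsf P_\emptyset$ is $1-(1-p)^K$, with $p\asymp e^{-b}$ by the case $K=1$ above. It therefore needs the full correction $\log K$. This helps to explain why, with simulated thresholds, it was outperformed by the intersection rule in Song and Fellouris (2017).

## 5. Effect on the expected sample size

We now test $\mathcal N(0,1)$ versus $\mathcal N(\theta,1)$ in every stream, fix $\alpha\le\alpha_0$, and let $K\to\infty$. The set of signals may vary with $K$ in any way, and we take $a=b$.

A superscript $\mathrm B$ refers to the thresholds that make the bounds in (1.1) equal to $\alpha$. A star refers to the thresholds
$$
c=c_\alpha+C,\qquad b=\log\Big(1+\frac1{\alpha(1-\bar\rho)}\Big),
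$$
which guarantee the same level by Theorems 3.4 and 4.2.

**Corollary 5.1.** *Let $\gamma_K=\log(m(K-m))\big/\big(\sqrt{\log m}+\sqrt{\log(K-m)}\big)^2\in[1/2,1]$. Then*
$$
\frac{\mathsf E_{\mathcal A}[T_G^{\mathrm B}]}{\mathsf E_{\mathcal A}[T_G^*]}\ge\frac{(1+\sqrt{1+2\gamma_K})^2}4-o(1),\qquad
\frac{\mathsf E_{\mathcal A}[T_I^{\mathrm B}]}{\mathsf E_{\mathcal A}[T_I^*]}\ge\frac{(1+\sqrt2)^2}4-o(1).
$$
*Both ratios eventually exceed $1.45$. The first eventually exceeds $1.86$ if $\log m_*=o(\log K)$.*

*Proof.* Let $D=\theta^2/2$, so that $\lambda^k(n)$ has law $\mathcal N(\pm Dn,2Dn)$.

For the gap rule, let $\sqrt2\,Y$ be the sum of the maxima of two independent standard normal samples of sizes $m$ and $K-m$. Set
$$
v=\sqrt{\log m}+\sqrt{\log(K-m)},\qquad t(y)=\frac{(y+\sqrt{y^2+2c})^2}{4D}.
$$
For the intersection rule, let $\sqrt2\,Y$ be the maximum of $K$ independent standard normals. Set
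$$
v=\sqrt{\log K},\qquad t(y)=\frac{(y+\sqrt{y^2+b})^2}D.
$$
In both cases, solving a quadratic inequality in $\sqrt n$ shows that the stopping condition holds at time $n$, with the correct decision, with probability $\mathsf P(t(Y)\le n)$.

We have $\mathsf E[Y]=v+O(1)$ and $v^2\asymp\log K$. Also, $Y$ is a 1-Lipschitz function of a standard Gaussian vector, so $\mathsf P(|Y-\mathsf E[Y]|>r)\le2e^{-r^2/2}$. For thresholds of order at most $\log K$, it follows that
$$
\mathsf E_{\mathcal A}[T]\le1+\mathsf E[t(Y)]\sim t(v).
$$
Moreover, for each $\epsilon\in(0,1)$,
$$
\mathsf P_{\mathcal A}\big(T\le t((1-\epsilon)v)\big)\le\mathsf P_{\mathcal A}(d\ne\mathcal A)+t(v)\,\mathsf P(Y\le(1-\epsilon)v)=\mathsf P_{\mathcal A}(d\ne\mathcal A)+o(1).
$$

With the thresholds from (1.1), the error probability tends to zero by Theorems 3.4 and 4.2. Hence $\mathsf E_{\mathcal A}[T^{\mathrm B}]\sim t(v)$, with $c\sim\gamma_Kv^2$ or $b\sim v^2$. The starred thresholds are $o(v^2)$, so for them $t(v)\sim v^2/D$ or $4v^2/D$. Taking ratios completes the proof. ∎

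## 6. Conclusions

The gap rule and the intersection rule supply most or all of their own multiplicity correction. For the gap rule under (L), the factor $m(K-m)$ should be replaced by $M(c)$ of (1.2), and no smaller order is possible. For the intersection rule under (S) with equal thresholds, the factor $K$ should be replaced by a constant. At a fixed level and for large $K$, this changes the expected sample size at first order.

Theorem 4.2 gives a threshold that can be used directly. The constants in Theorem 3.4 are not explicit, and the one obtained in Theorem 4.3 is large, so sharp values would be useful. Our proofs do not cover lattice observations, the gap rule with non-identical hypotheses, or the gap-intersection rule that Song and Fellouris (2017) proposed for lower and upper bounds on the number of signals.

## Appendix A. Three lemmas

Assume (L). We use the following standard facts on log-concave densities on the line (see Lovász and Vempala, 2007, Section 5). They are closed under convolution, and their distribution and survival functions are log-concave. If such a density $f$ has mean $\mu$ and variance $v^2$, then, with absolute constants,
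$$
f(x)\le\frac Cv\,e^{-\delta|x-\mu|/v}\ \text{ for all }x,\qquad f(x)\ge\frac\delta v\ \text{ for }|x-\mu|\le\delta v.\tag{A.1}
$$

### A.1. Tail estimates

Part (i) of the next lemma is a uniform version, up to constants, of the estimates of Bahadur and Ranga Rao (1960).

**Lemma A.1.** *Let $n\ge1$ and $c\ge0$.*

*(i) For $-nD_0\le x\le n\psi'(1+\eta)$, with $s=s(n,x)$ and $J=J(n,x)$,*
$$
p_n(x)\asymp\frac{e^{-J}}{\sqrt n},\qquad G_n(x)\asymp\frac{e^{-J}}{1+s\sqrt n},\qquad\text{and, if }s\le1,\quad F_n(x)\asymp\frac{e^{x-J}}{1+(1-s)\sqrt n}.
$$

*(ii) If $s\in[0,1+\eta]$ and $x\ge n\psi'(s)$, then $G_n(x+c)\lesssim e^{-sc}G_n(x)$.*

*(iii) For all $x$, $F_n(x)G_n(x+c)\le e^{-c}F_n(x+c)G_n(x)$.*

*(iv) For all $x$, $q_n(x)\lesssim n^{-1/2}e^{-\delta|x-nD_1|/\sqrt n}$.*

*Proof.* The density $f(z)=e^{sz-n\psi(s)}p_n(z)$ is log-concave, with mean $\mu=n\psi'(s)$ and variance $\asymp n$. When $x=\mu$ we have $p_n(x)=e^{-J}f(x)$ and
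$$
G_n(x)=e^{-J}\int_0^\infty e^{-su}f(x+u)\,du,\qquad F_n(x)=e^{x-J}\int_0^\infty e^{-(1-s)u}f(x-u)\,du.
$$
Thus (A.1) gives (i). Applied with $s=1$, it gives (iv).

For $z\ge\mu$, log-concavity gives $f(z+c)f(\mu)\le f(z)f(\mu+c)$, and so $f(z+c)\lesssim f(z)$ by (A.1). That is, $p_n(z+c)\lesssim e^{-sc}p_n(z)$. Integrating over $z>x$ proves (ii).

For $u,v\ge0$, log-concavity gives $p_n(x-u)p_n(x+c+v)\le p_n(x+c-u)p_n(x+v)$. Multiplying by $e^{x-u}$ and integrating over $u$ and $v$ proves (iii). ∎

### A.2. A smoothed distribution function

**Lemma A.2.** *The function*
$$
R_n(y)=\mathsf E_1\big[1\wedge e^{y-\lambda(n)}\big]=F_n(y)+e^yG_n(y)
$$
*is nondecreasing in $y$ and nonincreasing in $n$. For $y\ge-nD_0/2$,*
$$
G_n(y)\lesssim p_n(y),\qquad R_n(y)\lesssim F_n(y),\qquad q_n(y)\lesssim R_n(y)-R_{n+1}(y).
$$

*Proof.* Monotonicity in $y$ is clear. At $y=-nD_0/2$, the value $s(n,y)$ is a constant in $(0,1)$. Lemma A.1(i) therefore gives $p_n/G_n\asymp q_n/F_n\asymp1$ at this point. By log-concavity, the first ratio is nondecreasing where it is defined, and the second is nonincreasing. Hence $G_n\lesssim p_n$ and $q_n\lesssim F_n$ on the stated range, which gives the first two bounds.

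Let $\Gamma(u)=1\wedge e^{-u}-\mathsf E_1[1\wedge e^{-u-\xi}]$. This function is continuous and positive at zero. It is nonnegative by Jensen's inequality, since $\mathsf E_1[e^{-\xi}]=1$. Moreover,
$$
R_n(y)-R_{n+1}(y)=\int\Gamma(u)\,q_n(y+u)\,du,
$$
which proves monotonicity in $n$. For some constant $\epsilon>0$, the integral is
$$
\gtrsim F_n(y)-F_n(y-\epsilon)\ge F_n(y)\big(1-e^{-\epsilon q_n(y)/F_n(y)}\big)\gtrsim q_n(y).
$$
Here we used the concavity of $\log F_n$, and then $q_n\lesssim F_n$. ∎

### A.3. A lemma on overshoots

**Lemma A.3.** *There is a constant $\kappa>0$ such that*
$$
\mathsf P_1(\xi\ge u+\kappa)\le\tfrac16\mathsf P_1(\xi\ge u)\ \text{ for }u\ge-D_0,\qquad
\mathsf P_0(-\xi\ge u+\kappa)\le\tfrac16\mathsf P_0(-\xi\ge u)\ \text{ for }u\ge0 .
$$
*Conditionally on $\mathcal F_{n-1}$ under $\mathsf P_{\mathcal A}$, the first inequality holds with $W_n-W_{n-1}$ in place of $\xi$, and the second with $V_{n-1}-V_n$ in place of $-\xi$.*

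*Proof.* Choose $\kappa$ so that the inequalities hold at $u=-D_0$ and $u=0$ respectively, where their right-hand sides are positive. They extend to larger $u$ because the survival functions are log-concave.

The conditional probability of $\{W_n-W_{n-1}\ge u\}$ is
$$
\prod_{k\in\mathcal A}\mathsf P_1\big(\xi\ge u+W_{n-1}-\lambda^k(n-1)\big).
$$
One factor equals $\mathsf P_1(\xi\ge u)$, and the others are nonincreasing in $u$. The argument for $V$ is the same. ∎
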